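# ON UNIFORMLY MOST ROBUST NONPARAMETRIC REGRESSION FOR CENSORED DEPENDENT DATA AND FUNCTIONAL REGRESSOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a conditional quantile of a right censored response given a covariate in a separable semi-metric space, when an unknown fraction of observations has been inserted or deleted by an adversary. The quantile function lies in a known Hölder ball and is identifiable, the conditional laws have no atoms, and censoring is conditionally independent. We construct one estimator which, under summable α-mixing, has asymptotically the smallest set of possible errors that an estimator consistent over this model can have with independent data. This holds simultaneously for all laws in the model and all contamination levels. For the median on a finite design, we show that a closed location invariant model admits such a functional if and only if it is defined by bounds on pairwise differences. Finally, ergodicity can replace mixing for the median of complete data, whereas under conditionally independent censoring no estimator is consistent for all ergodic sequences.

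2020 Mathematics Subject Classification: 62G08, 62G35, 62N01, 62R10.

Keywords and phrases: censored data, robust nonparametric regression, maximum bias, functional data, alpha-mixing, ergodic data.

## 1. Introduction

A robust estimator is meant to limit the damage done by observations that do not follow the model. The basic question is how small this damage can be made. Huber [14] answered it for a location parameter, by showing that the median minimizes the maximum bias. In linear regression, Martin et al. [18] found the optimum within certain classes of estimators, and Maronna and Yohai [17] came within a factor of about two in general. He and Simpson [13] gave a lower bound for all consistent estimators: if contamination can turn one law of the model into another, the estimator must follow. The minimum distance estimators of Donoho and Liu [10] meet this bound with the contamination level doubled.

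In nonparametric regression, kernel M-estimators were studied by Collomb and Härdle [7]. They were extended to functional covariates by Azzedine et al. [4] and Attouch et al. [3], and to censored responses by Lemdani and Ould Saïd [15]. Chaib and Sellami [6] treat censoring, mixing and a functional covariate together. These works describe the estimator when the data follow the model. But a shrinking window typically contains $o(n)$ observations, and altering them moves the estimate at will.

Guarantees under contamination are more recent. Du et al. [11] and Zhao and Wan [27] obtain rates for Euclidean covariates, the latter using a projection on Lipschitz functions. Li and Neykov [16] obtain minimax rates for general classes, with estimators that may depend on the covariate law and the contamination level. These results concern complete independent data and leave at least the constants undetermined. For breakdown points in censored linear regression, see Salibian-Barrera and Yohai [24]. We know of no estimator shown to attain the bound of He and Simpson exactly over a Hölder ball, even for complete data and a real covariate.

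The object of this work is to construct one. Let $T$ be a real lifetime (possibly on a logarithmic scale), $C$ a censoring time, and $X$ a covariate with law $\mu$ in a separable semi-metric space $(\mathcal E,d)$. We observe copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$, and $T$ and $C$ are independent given $X$. For a fixed $q\in(0,1)$, the target $\theta(x)$ solves

$$E[\rho(T,t)\mid X=x]=0,\qquad \rho(y,t)=q-I(y\le t). \tag{1}$$

It belongs to

$$\Theta=\{f:\mathcal E\to D:\ |f(x)-f(x')|\le\varrho(x,x')\},\qquad \varrho=Ld^{\beta},$$

where $D=[\tau_0,\tau_1]$, $L>0$ and $\beta\in(0,1]$ are known.

Assuming atomless conditional laws and an identifiable quantile, we find the set of functions to which an adversary can drive every consistent estimator. Under summable α-mixing, our estimator can asymptotically be driven nowhere else. It therefore minimizes pointwise and integrated maximum bias at once, without knowledge of the covariate law, the censoring law or the contamination level. This is the sense of "uniformly most robust". We also show that neither the form of $\Theta$ nor the presence of a mixing condition is an artefact of the proof.

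Section 2 defines the estimator, and Section 3 contains the assumptions and results. The proofs follow the conclusion, in Section 4.

## 2. The Proposed Estimator

Let $\|\cdot\|$ be the total variation norm, so that a unit point mass has norm one. Let $P_n$ be the empirical law of the clean sample $(X_i,Y_i,\delta_i)_{i\le n}$. For $0\le\varepsilon<1$, an *$\varepsilon$-edit* is any finite list of triples whose counting measure $nQ$ satisfies $\|Q-P_n\|\le\varepsilon$. Thus at most $\varepsilon n$ insertions and deletions are made, with full knowledge of the sample. A replacement counts as two.

For a finite measure $Q$ on $\mathbb R\times\{0,1\}$, let

$$S_Q(t)=\prod_{y\le t}\Big(1-\frac{Q(dy\times\{1\})}{Q(Y\ge y)}\Big),\qquad \Lambda_Q(t)=-\log S_Q(t),$$

where the product is a product integral. For an empirical measure, $S_Q$ is the Kaplan-Meier estimator. Put $\lambda=-\log(1-q)$ and define the score

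$$s(Q,t)=\inf\{\|Q'-Q\|:\Lambda_{Q'}(t)\le\lambda\}-\inf\{\|Q'-Q\|:\Lambda_{Q'}(t)>\lambda\}, \tag{2}$$

where $Q'$ ranges over finite measures. This is the signed mass that must be edited to move the Kaplan-Meier quantile across $t$. It is nondecreasing in $t$, and $s(\kappa Q,t)=\kappa s(Q,t)$ for $\kappa>0$. Lemma 4.1 reduces its calculation to two real parameters. For complete data and $q=1/2$, it is the sign score $Q(Y\le t)-Q(Y>t)$. Unsigned distances of this type appear in differential privacy as inverse sensitivities (Asi and Duchi [2]).

Fix a dense sequence $(z_j)$ in $\mathcal E$ and $\gamma\in(0,1)$. For a data set of size $n'$, put $m=m(n')=2^{\lfloor\gamma\log_2n'\rfloor}$. Let $V_1,\dots,V_m$ be the Voronoi cells of $z_1,\dots,z_m$, with ties broken by index, as in the prototype rules of Györfi and Weiss [12]. We use cells because averages over balls need not recover a measurable function in infinite dimension (Preiss [20]).

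Let $Q_j$ be the counting measure of the pairs $(Y,\delta)$ whose covariate lies in $V_j$. Any common normalization may be used. Let $(\hat t_1,\dots,\hat t_m)$ be the solution of least Euclidean norm of the convex problem

$$\text{minimize }\sum_{j=1}^m\int_{\tau_0}^{t_j}s(Q_j,t)\,dt\quad\text{subject to } t_j\in D,\quad |t_i-t_j|\le\varrho(z_i,z_j). \tag{3}$$

The estimator is

$$\hat\theta(x)=\min\Big\{\tau_1,\ \min_{j\le m}\big(\hat t_j+\varrho(x,z_j)\big)\Big\}. \tag{4}$$

It belongs to $\Theta$, and $\hat\theta(z_j)=\hat t_j$.

## 3. Assumptions and Main Results

Let $P$ be the law of $(X,Y,\delta)$, let $P_x$ be the law of $(Y,\delta)$ given $X=x$, and write $\Lambda_x=\Lambda_{P_x}$. For a signed measure $H$ on $\mathbb R\times\{0,1\}$, set

$$\|H\|_*=\sup_I|H(I\times\{0\})|+\sup_I|H(I\times\{1\})|,$$

where $I$ ranges over intervals. We denote by $\alpha(k)$ the strong mixing coefficients of the clean sequence. Our assumptions are the following.

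**A1.** There is $\theta\in\Theta$ such that, for $\mu$-almost every $x$:

(i) $Y$ has no atom under $P_x$, and $P_x(Y>\theta(x))>0$;

(ii) $\Lambda_x(t)<\lambda$ for $t<\theta(x)$, and $\Lambda_x(t)>\lambda$ for $t>\theta(x)$.

**A2.** The clean sequence is strictly stationary, and $\sum_k\alpha(k)<\infty$.

Two more assumptions are used only for rates.

**B1.** There are $c_0,r_0>0$ such that, for almost every $x$, $P_x(Y>\theta(x)+r_0)\ge c_0$, and $|\Lambda_x(t)-\lambda|\ge c_0|t-\theta(x)|$ whenever $|t-\theta(x)|\le r_0$.

**B2.** For some $c_1$, $\|P_x-P_{x'}\|_*\le c_1\varrho(x,x')$ for all $x,x'$.

**Remark 3.1.** Under conditional independence, $e^{-\Lambda_x(t)}=P(T>t\mid X=x)$ wherever $P_x(Y>t)>0$ (Beran [5]). Hence A1 identifies the solution of (1). Conversely, every atomless $P_x$ arises from independent, possibly infinite, $T$ and $C$ (Tsiatis [25]). Assumptions A1 and A2 involve no small ball probability, and the censoring law may depend on $x$ in any measurable way.

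Let $\mathcal P$ be the set of laws satisfying A1. A jointly measurable $D$-valued estimator is called *consistent* if, for independent samples from any $P\in\mathcal P$, it converges in probability to $\theta(x)$ at every $x$ in the support of $\mu$. For $P\in\mathcal P$, define the cost of a function and the *bias set* by

$$J_P(f)=\int|s(P_x,f(x))|\,\mu(dx),\qquad \mathcal B_P(\varepsilon)=\{f\in\Theta:J_P(f)\le\varepsilon\}.$$

Our first result is deterministic. Let $P_j$ and $P_{n,j}$ denote $P(V_j\times\cdot)$ and $P_n(V_j\times\cdot)$, and put

$$\Delta_{n,m}=\sum_{j\le m}\|P_{n,j}-P_j\|_*,\qquad \omega_m=\sum_{j\le m}\int_{V_j}\Big\|P_x-\frac{P_j}{\mu(V_j)}\Big\|_*\mu(dx).$$

Let $h(m)$ be the least $h\ge0$ such that $\mu\{x:\min_{j\le m}\varrho(x,z_j)>h\}\le h$. It decreases to zero as $m\to\infty$.

**Proposition 3.1.** *Assume* A1. *If $\hat\theta$ is computed with $m$ cells from any $\varepsilon$-edit, there is $f\in\Theta$ such that*

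$$\sup_x|\hat\theta(x)-f(x)|\le3h(m),\qquad J_P(f)\le\varepsilon+2\{\Delta_{n,m}+\omega_m+h(m)\}.$$

The coefficient of $\varepsilon$ is exactly one, and this yields the main theorem.

**Theorem 3.1.** *Let $P\in\mathcal P$ and $0\le\varepsilon<1$.*

(i) *Under* A2, *there are numbers $h_n\to0$ and random variables $r_n\ge0$, with $Er_n\to0$, such that for every $\varepsilon$-edit $\hat\theta$ is within uniform distance $3h_n$ of $\mathcal B_P(\varepsilon+r_n)$. Moreover, $\hat\theta$ is consistent.*

(ii) *Let the clean observations be independent, and let $\tilde\theta$ be any consistent estimator. For every $f\in\Theta$ with $J_P(f)<\varepsilon$, there are randomized $\varepsilon$-edits under which $\tilde\theta(x)\to f(x)$ in probability at every $x$ in the support of $\mu$.*

(iii) *Let $\pi$ be a probability on the support of $\mu$, let $1\le r<\infty$, and put*

$$b_P(\varepsilon)=\sup\{\|f-\theta\|_{L^r(\pi)}:f\in\mathcal B_P(\varepsilon)\}.$$

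*Suppose that $\varepsilon>0$ is not one of the at most countably many discontinuities of $b_P$. Then, with suprema over all $\varepsilon$-edits,*

$$\sup\|\hat\theta-\theta\|_{L^r(\pi)}\le b_P(\varepsilon)+o_P(1)$$

*in the setting of* (i), *while in the setting of* (ii)

$$\sup\|\tilde\theta-\theta\|_{L^r(\pi)}\ge b_P(\varepsilon)-o_P(1).$$

A point mass $\pi$ gives the pointwise error, and $\pi=\mu$ gives the integrated error. Suprema over edits are always bounded by measurable quantities, so their own measurability plays no role.

**Theorem 3.2.** *Assume* A1, A2, B1 *and* B2. *For $n\ge2$ and $\varepsilon\le1/2$,*

$$E\sup\int|\hat\theta-\theta|\,d\mu\le M\big\{\varepsilon+h(m(\lceil n/2\rceil))+n^{(\gamma-1)/2}\log n\big\}.$$

*The constant $M$ depends only on $q$, $D$, $c_0$, $c_1$, $r_0$ and $\sum_k\alpha(k)$.*

**Remark 3.2.** The contamination term does not depend on the dimension. For $\mathcal E=[0,1]^p$, dyadic centres and $\gamma=p/(p+2\beta)$, the bound is $O(\varepsilon+n^{-\beta/(2\beta+p)}\log n)$.

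Now let $\mu$ be a centred Gaussian law with full support in a separable Banach space, and suppose that $\varphi(r)=-\log\mu(B(0,r))\asymp r^{-\nu}$ for some $\nu>0$. Take for $(z_j)$ independent pilot curves with law $\mu$. By [9, Section 3.1], $\mu(B(x,2r))\ge e^{-5.5\varphi(r)}$ outside a set of measure $e^{-\varphi(r)}$. If $\varphi(r)=(\log m)/6$, the expected mass farther than $2r$ from all centres is therefore at most $m^{-1/6}+\exp(-m^{1/12})$. By Markov's inequality and the Borel-Cantelli lemma along powers of two, the bound is $O(\varepsilon+(\log n)^{-\beta/\nu})$ for almost every pilot sequence.

**Remark 3.3.** Pointwise protection requires a bound on $L$. Let $x$ belong to the support, with $\mu\{d(x,\cdot)=0\}=0$. A sufficiently narrow spike at $x$ has arbitrarily small cost. By Theorem 3.1(ii), an estimator that is consistent for every $L$ can be driven to any value in $D$ at $x$, for every $\varepsilon>0$.

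We next ask which other regression models allow the lower bound to be attained. Consider complete data, $q=1/2$ and $\mathcal E=\{1,\dots,\ell\}$. Replace $\Theta$ by a set $\Theta'\subset\mathbb R^\ell$ in the definitions of $\mathcal P$ and $\mathcal B_P$.

**Theorem 3.3.** *Let $\Theta'$ be nonempty, closed and invariant under addition of constants. The following are equivalent.*

(a) *There is a map $\Phi$ on the finite measures on $\mathcal E\times\mathbb R$ such that $\Phi(Q)\in\mathcal B_P(\|Q-P\|)$ for all $Q$ and all $P\in\mathcal P$.*

(b) *$\Theta'=\{t:t_i-t_j\le c_{ij}\text{ for all }i,j\}$ for some $c_{ij}\in(-\infty,\infty]$.*

Thus Hölder balls and monotone models qualify. Straight line regression and convex regression on three or more real design points do not.

Chaib and Sellami [6] suggest an extension to ergodic data. In the present model, censoring decides whether this is possible.

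**Theorem 3.4.** (i) *Let the data be complete, stationary and ergodic, with $q=1/2$ and $P\in\mathcal P$. Let $\check\theta$ minimize $\sum_i|Y_i-f(X_i)|$ over $f\in\Theta$ on the edited sample. There are $r_n\to0$ almost surely such that $\check\theta\in\mathcal B_P(\varepsilon+r_n)$ for every $\varepsilon$ and every $\varepsilon$-edit.*

(ii) *Allow censoring, and let $\mathcal E=[0,1]$ and $D=[1,2]$. No estimator converges in probability to $\theta(0)$ for every stationary ergodic sequence with marginal law in $\mathcal P$. This remains true without contamination, for $X$ uniform and $\theta$ constant, and for sequences that are causal functions of independent, identically distributed innovations.*

For complete ergodic data, Nobel [19] proved that a general regression function cannot be estimated consistently, while Yakowitz et al. [26] showed that a known Lipschitz constant suffices. Part (ii) shows that under conditionally independent censoring, even knowing that $\theta$ is constant does not suffice.

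## Conclusion

Under A1 and A2, the estimator (4) solves the maximum bias problem for censored quantile regression over a known Hölder ball, in any separable semi-metric space. The comparison is with estimators consistent over all of $\mathcal P$, and contamination is measured by insertions and deletions. For the median of complete data, the lower bound already holds in Huber's gross-error model (Remark 4.1).

We have not proved the corresponding theorem for the smooth scores $\rho$ of [6], nor a limit law for $\hat\theta$. We also do not claim optimality against estimators that are valid only when $C$ is independent of $(T,X)$.

## 4. Auxiliary Results and Proofs

The first lemma shows that the score is stable with absolute constants, however heavy the censoring.

**Lemma 4.1.** *For all finite measures $Q,Q'$ and all $t$,*

$$|s(Q,t)-s(Q',t)|\le\min\{\|Q-Q'\|,\ 2\|Q-Q'\|_*\},\qquad |s(Q,t)|\le\|Q\|. \tag{5}$$

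*Suppose that $w=Q(Y>t)>0$. If $\sigma=\|Q-Q'\|<w$, then*

$$\frac{w\Lambda_Q(t)-\sigma}{w+\sigma}\le\Lambda_{Q'}(t)\le\frac{w\Lambda_Q(t)+\sigma}{w-\sigma}. \tag{6}$$

*Moreover,*

$$|s(Q,t)|\ge\frac{w\,|\Lambda_Q(t)-\lambda|}{1+\lambda}, \tag{7}$$

*and $s(Q,t)=0$ if $\Lambda_Q(t)=\lambda$.*

**Proof.** Fix $t$, and call *deaths* the points with $Y\le t$ and $\delta=1$. For $y\le t$, let $N(y)$ be the mass of deaths with $Y\ge y$, and let $K(y)$ be the mass of the other points with $Y\ge y$. For $v\in\mathbb R$, put

$$k(v)=\inf\{K(y):y\le t,\ N(y)\ge v\},\qquad \inf\emptyset=\infty.$$

We first show that

$$\Lambda_Q(t)=\int_0^\infty\frac{dv}{v+k(v)}. \tag{8}$$

For $0<v<N(-\infty)$, let $y(v)$ be the largest $y\le t$ with $N(y)\ge v$. Then $k(v)=K(y(v))$, and $y(\cdot)$ maps Lebesgue measure to the measure of deaths. If $y(v)$ is not an atom of that measure, then $v+k(v)=Q(Y\ge y(v))$. An atom of mass $a$ at $y$ corresponds to $N(y)-a<v\le N(y)$ and contributes $-\log(1-a/Q(Y\ge y))$. This proves (8).

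For real $a,b$, define

$$G_Q(a,b)=\int_0^\infty\frac{dv}{v+(k(v+a)+b)_+},\qquad W_Q=\{(a,b):G_Q(a,b)\le\lambda\}.$$

The function $G_Q$ is nonincreasing in both variables. It vanishes for large $a$, and it is infinite when $a<0$ and $b<-\|Q\|$. Using the $\ell^1$ distance in the plane, set

$$\bar s(Q)=\operatorname{dist}(0,W_Q)-\operatorname{dist}(0,W_Q^c).$$

Let $N',K',k'$ correspond to $Q'$, and put $\eta_1=\sup|N-N'|$ and $\eta_2=\sup|K-K'|$. By definition, $k'(v)\ge k(v-\eta_1)-\eta_2$. Therefore

$$G_{Q'}(a+\eta_1,b+\eta_2)\le G_Q(a,b), \tag{9}$$

and so $W_Q+(\eta_1,\eta_2)\subset W_{Q'}$. A signed distance is 1-Lipschitz in the point and decreases when the set grows. By symmetry, $|\bar s(Q)-\bar s(Q')|\le\eta_1+\eta_2$. Since $N$ and $K$ count disjoint sets of points, $\eta_1+\eta_2\le\|Q-Q'\|$. Also $\eta_1+\eta_2\le2\|Q-Q'\|_*$.

It remains to identify $\bar s$ with $s$. For $a,b\ge0$, consider two edits, in which a deletion stops if the available mass is exhausted.

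* **Edit I.** Delete the latest deaths, of total mass $a$, and insert mass $b$ beyond $t$. Then $N'=(N-a)_+$ and $K'=K+b$, so $\Lambda_{Q'}(t)=G_Q(a,b)$.
* **Edit II.** Insert deaths of mass $a$ at $t$, and delete the latest of the other points, of total mass $b$. Then $N'=N+a$ and $K'=(K-b)_+$, so $\Lambda_{Q'}(t)=G_Q(-a,-b)$.

Suppose that $\Lambda_Q(t)>\lambda$. By monotonicity, $\operatorname{dist}(0,W_Q)$ may be computed in the positive quadrant, so Edit I gives $s(Q,t)\le\bar s(Q)$. Conversely, $\Lambda_{Q'}(t)\le\lambda$ implies $\bar s(Q')\le0$, and hence $\bar s(Q)\le\|Q-Q'\|$. Thus $s(Q,t)=\bar s(Q)$. If $\Lambda_Q(t)\le\lambda$, the same argument applies with Edit II and $W_Q^c$. Since $s(0,t)=0$, we obtain (5).

Finally, $k\ge w$. For $a,b\ge0$ with $a+b\le\sigma<w$, we therefore have

$$G_Q(a,b)\ge\frac{w}{w+\sigma}\int_a^\infty\frac{dv}{v+k(v)}\ge\frac{w\Lambda_Q(t)-\sigma}{w+\sigma},$$

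$$G_Q(-a,-b)\le\frac{a}{w-\sigma}+\frac{w}{w-\sigma}\Lambda_Q(t).$$

Together with (9), these give (6). By (6), an edit of mass smaller than the right side of (7), which is less than $w$ when $\Lambda_Q(t)<\lambda$, cannot cross the level $\lambda$; here we also use that the lower bound in (6) holds for every $\sigma$. This gives (7). If $\Lambda_Q(t)=\lambda$, then $G_Q(-a,0)>\lambda$ for every $a>0$, so $s(Q,t)=0$. □

For complete data and $\lambda=\log2$, put $N=Q(Y\le t)$ and $w=Q(Y>t)$. Then $W_Q=\{(N-a)_+\le(w+b)_+\}$, which gives $s(Q,t)=N-w$, as stated in Section 2.

Under A1, the lemma and monotonicity show that $s(P_x,t)$ vanishes exactly at $t=\theta(x)$. This function is continuous in $t$, by (5), because translating an atomless law is continuous for $\|\cdot\|_*$. It is measurable in $x$, also by (5).

The next lemma is the level set argument of isotonic regression [22], applied to the difference between the solution and an arbitrary feasible point.

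**Lemma 4.2.** *Let $D'$ be a closed interval, let $\mathcal K=\{t\in(D')^m:t_i-t_j\le c_{ij}\}$, and let $s_1,\dots,s_m$ be bounded nondecreasing functions. If $\hat t$ minimizes $\sum_j\int_0^{t_j}s_j$ over $\mathcal K$, then for every $t\in\mathcal K$ and $u\ge0$,*

$$\sum_{j:\ \hat t_j-t_j>u}s_j(\hat t_j-)\ \le\ 0\ \le\sum_{j:\ \hat t_j-t_j<-u}s_j(\hat t_j+).$$

**Proof.** Let $A=\{j:\hat t_j-t_j>u\}$. For $j\in A$ and $i\notin A$, we have $\hat t_i-\hat t_j<t_i-t_j\le c_{ij}$, and $\hat t_j>\inf D'$. Hence all coordinates in $A$ can be lowered by a small common amount without leaving $\mathcal K$. The derivative of the criterion in this direction is $-\sum_As_j(\hat t_j-)$, and it must be nonnegative. The second inequality is symmetric. □

**Proof of Proposition 3.1.** Normalize the $Q_j$ by $1/n$, and write $h=h(m)$. By (5) and homogeneity, for every $t$,

$$\Big|s(Q_j,t)-\int_{V_j}s(P_x,t)\,\mu(dx)\Big|\le e_j, \tag{10}$$

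where

$$e_j=\|Q_j-P_{n,j}\|+2\|P_{n,j}-P_j\|_*+2\int_{V_j}\Big\|P_x-\frac{P_j}{\mu(V_j)}\Big\|_*\mu(dx).$$

The cells are disjoint, so $\sum_je_j\le\varepsilon+2\Delta_{n,m}+2\omega_m$.

Let $\sigma_j$ be $1$ if $\hat t_j-\theta(z_j)>h$, be $-1$ if $\hat t_j-\theta(z_j)<-h$, and be $0$ otherwise. Apply Lemma 4.2 with $t_j=\theta(z_j)$ and $u=h$, and take one-sided limits in (10). This gives

$$\sum_j\sigma_j\int_{V_j}s(P_x,\hat t_j)\,\mu(dx)\le\sum_je_j. \tag{11}$$

Let $f$ be the pointwise median of $\hat\theta-3h$, $\theta$ and $\hat\theta+3h$. It is 1-Lipschitz for $\varrho$ and lies between $\theta$ and $\hat\theta$. Thus $f\in\Theta$ and $|f-\hat\theta|\le3h$.

Take $x\in V_j$ with $\varrho(x,z_j)\le h$. If $\sigma_j=1$, then $\theta(x)\le f(x)\le\hat t_j$. If $\sigma_j=-1$, the reverse inequalities hold. If $\sigma_j=0$, then $|\hat\theta(x)-\theta(x)|\le3h$, so $f(x)=\theta(x)$. In each case, for almost every such $x$,

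$$|s(P_x,f(x))|\le\sigma_js(P_x,\hat t_j).$$

For the remaining $x$, whose mass is at most $h$, this holds after adding $2$ to the right side, by (5). Integrating and using (11) completes the proof. □

**Lemma 4.3.** *Under* A1, *$\omega_m\to0$. Under* A1 *and* A2, *with $A=1+8\sum_{k\ge1}\alpha(k)$,*

$$E\Delta_{n,m}\le4(\lceil\log_2n\rceil+1)\sqrt{Am/n}+4/n.$$

**Proof.** Identify $P_x$ with its two subdistribution functions. Then $x\mapsto P_x$ is a bounded measurable map into the separable Banach space $\mathbb B=C([-\infty,\infty])^2$. Averaging over cells is a contraction of $L^1(\mu;\mathbb B)$. It converges to the identity on bounded Lipschitz maps, because $h(m)\to0$. These maps are dense, so $\omega_m\to0$.

For the second claim we use a dyadic argument from Rio [21]. Variables bounded by one and separated by $k$ steps have covariance at most $4\alpha(k)$ in absolute value. Hence $\operatorname{Var}(P_ng)\le A/n$ when $|g|\le1$. Given disjoint sets $B_l$, take $g=\sum_l\pm I_{B_l}$ and average over independent signs. We get

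$$\sum_l\operatorname{Var}P_n(B_l)\le A/n. \tag{12}$$

Fix $i\in\{0,1\}$. For $0\le k\le k_0=\lceil\log_2n\rceil$, divide each $V_j\times\mathbb R\times\{i\}$ at nested quantiles of $Y$ into $2^k$ sets of equal $P$-mass. Let $M_{jk}$ be the largest value of $|P_n(B)-P(B)|$ over these sets. By (12) and the Cauchy-Schwarz inequality, $E\sum_jM_{jk}\le\sqrt{Am/n}$.

Each left half-line in $Y$ lies between two consecutive initial segments of level $k_0$. Each such segment is a disjoint union of at most one set per level. The discrepancy over half-lines in cell $j$ is therefore at most $\sum_kM_{jk}+\mu(V_j)/n$. An interval is a difference of two half-lines, and $i$ takes two values. The bound follows. □

The lower bound rests on the fact that the cost $J_P(f)$ can be paid without leaving the model.

**Lemma 4.4.** *Let $P\in\mathcal P$, $f\in\Theta$ and $\eta>0$. There is a finite measure $\tilde P$ with $\|\tilde P-P\|\le J_P(f)+\eta$ whose normalization $P'$ belongs to $\mathcal P$, has quantile function $f$, and has covariate law equivalent to $\mu$.*

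**Proof.** Fix $x$ satisfying A1, and put $t=f(x)$ and $\sigma=|s(P_x,t)|$. By the proof of Lemma 4.1, there are rationals $a,b,a',b'\ge0$, with $a+b$ and $a'+b'$ smaller than $\sigma+\eta/2$, such that

$$G_{P_x}(a,b)\le\lambda<G_{P_x}(-a',-b').$$

By increasing $b$ slightly, we may assume that $b>0$ and that the first inequality is strict.

Apply Edit I with $(a,b)$, taking the inserted mass uncensored and uniform on $(t,t+1)$. This gives an atomless $Q^0$ with $\Lambda_{Q^0}(t)<\lambda$.

Next apply Edit II to $P_x$ with $(a',b')$. Spread the inserted deaths uniformly on $(t-\zeta,t)$, and insert uncensored mass $\zeta$ uniformly on $(t,t+1)$. These last two changes raise the function $k$ by at most $\zeta+P_x(t-\zeta\le Y\le t)$, which tends to zero with $\zeta$. By (8) and monotone convergence, a small rational $\zeta<\eta/4$ gives an atomless $Q^1$ with $\Lambda_{Q^1}(t)>\lambda$.

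Both measures have positive mass beyond $t$. Add to both an uncensored mass $\zeta'<\eta/4$, uniform on $(t-1,t+1)$. By (6), the strict inequalities persist for a small rational $\zeta'>0$. Again by (6), $\Lambda(t)$ is continuous on the segment joining the two resulting measures. Let $\tilde P_x$ be the first point of this segment at which it equals $\lambda$.

Then $\|\tilde P_x-P_x\|\le\sigma+\eta$, and $\tilde P_x$ is atomless. Its uniform component makes $\Lambda_{\tilde P_x}$ strictly increasing near $t$. Choosing each rational parameter as the first admissible one in a fixed enumeration makes $x\mapsto\tilde P_x$ a measurable kernel. The measure $\tilde P=\mu(dx)\tilde P_x$ has the required properties. □

**Remark 4.1.** For complete data and $q=1/2$, the formula for $W_Q$ shows that we may take $a=b'=0$. Then $\tilde P\ge P$, and $\tilde P$ is uncensored. Thus $P'=(1-\varepsilon')P+\varepsilon'R$ for a probability $R$, with $\varepsilon'/(1-\varepsilon')\le J_P(f)+\eta$. This is a gross-error contamination of $P$.

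**Proof of Theorem 3.1.** (i) An edited sample has size between $(1-\varepsilon)n$ and $2n$. Hence $m$ belongs to a set $\mathcal M_n$ of at most $2+\log_2(2/(1-\varepsilon))$ values, all of order $n^\gamma$. Put

$$h_n=\max_{m\in\mathcal M_n}h(m),\qquad r_n=2\sum_{m\in\mathcal M_n}\{\Delta_{n,m}+\omega_m+h(m)\}. \tag{13}$$

The first assertion follows from Proposition 3.1 and Lemma 4.3.

For consistency, take $\varepsilon=0$, a point $x$ in the support, and $u>0$. If $f\in\Theta$ and $|f(x)-\theta(x)|\ge4u$, then $|f-\theta|\ge2u$ on $\{\varrho(x,\cdot)<u\}$. Consequently,

$$J_P(f)\ge\int_{\varrho(x,x')<u}\min_{\pm}|s(P_{x'},\theta(x')\pm2u)|\,\mu(dx')>0.$$

This bound does not depend on $f$. Since $r_n\to0$ in probability, $\hat\theta(x)\to\theta(x)$ in probability.

(ii) We follow the principle of [13]. By Lemma 4.4, choose $\tilde P$ with $\|\tilde P-P\|<\varepsilon$. Let $\kappa=\|\tilde P\|$, $c=\|P\wedge\tilde P\|>0$ and $n'=\lfloor\kappa n\rfloor$.

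Keep each clean observation with probability $d(P\wedge\tilde P)/dP$. This leaves $B\sim\operatorname{Bin}(n,c)$ independent points with law $(P\wedge\tilde P)/c$. Draw $B'\sim\operatorname{Bin}(n',c/\kappa)$ independently. Discard points at random, or add independent ones with the same law, until there are $B'$. Then add $n'-B'$ independent points from the normalization of $(\tilde P-P)_+$, and shuffle.

The result is an independent sample of size $n'$ from $P'$. The number of edits is at most

$$(n-B)+|B-B'|+(n'-B')=n\|\tilde P-P\|+o_P(n).$$

It exceeds $\varepsilon n$ with probability tending to zero, and in that event we leave the sample unchanged. Consistency of $\tilde\theta$ under $P'$ gives the claim.

(iii) By (i), the first supremum is at most $3h_n+b_P(\varepsilon+r_n)$. By boundedness and Fubini's theorem, the convergence in (ii) also holds in $L^r(\pi)$, in probability. The second supremum is therefore at least $b_P(\varepsilon-)-o_P(1)$. Continuity at $\varepsilon$ completes the proof. □

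**Proof of Theorem 3.2.** By B1, (7), monotonicity and the boundedness of $D$, there is $c_2>0$ such that $|s(P_x,t)|\ge c_2|t-\theta(x)|$ for $t\in D$. Thus $c_2\int|f-\theta|\,d\mu\le J_P(f)$ for $f\in\Theta$.

Under B2, two points of a cell that are within $h(m)$ of its centre satisfy $\|P_x-P_{x'}\|_*\le2c_1h(m)$. For all other pairs, this norm is at most $2$. Hence $\omega_m\le(2c_1+4)h(m)$. For $\varepsilon\le1/2$, the set $\mathcal M_n$ has at most four elements, all between $m(\lceil n/2\rceil)$ and $(2n)^\gamma$. The result follows from Proposition 3.1, (13) and Lemma 4.3. □

**Proof of Theorem 3.3.** Assume (b), and let $\Phi(Q)$ minimize $\sum_j\int_0^{t_j}s(Q_j,t)\,dt$ over $\Theta'$. Each term is either identically zero or coercive, and coordinate projections of a polyhedron are closed, so a minimizer exists. Apply Lemma 4.2 with $t=\theta$ and $u=0$. As in (11), it gives

$$J_P(\Phi(Q))\le\sum_j\|Q_j-P_j\|=\|Q-P\|.$$

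Now assume (a), and fix $y\in\mathbb R^\ell$. For $R>0$ and $t\in\mathbb R^\ell$, let $P^{t,R}$ be the law under which $X$ is uniform and, given $X=j$, $Y$ is uniform on $[t_j-R,t_j+R]$. Put $y^R=\Phi(P^{y,R})\in\Theta'$. For $t\in\Theta'$, property (a) with $P=P^{t,R}$ yields

$$\sum_j\min(|y^R_j-t_j|,R)\le\|y-t\|_1.$$

Thus $\|y^R-t\|_1\le\|y-t\|_1$ as soon as $R>\|y-t\|_1$. As $R\to\infty$, there is therefore a limit point $y^*\in\Theta'$ such that

$$\|y^*-t\|_1\le\|y-t\|_1\qquad\text{for all }t\in\Theta'. \tag{14}$$

We next use the argument of Crandall and Tartar [8]. Adding large positive and negative constants to $t$ in (14) gives $\sum_jy_j^*=\sum_jy_j$. If $t\in\Theta'$ and $t\le y$, then (14) becomes $\sum_j|y^*_j-t_j|\le\sum_j(y^*_j-t_j)$, and so $t\le y^*$.

Take $y=t\vee t'$ with $t,t'\in\Theta'$. Then $y^*\ge y$, and equality of the sums forces $y=y^*\in\Theta'$. Similarly, $\Theta'$ is closed under minima.

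Put $c_{ij}=\sup_{t\in\Theta'}(t_i-t_j)$. Suppose that $y_i-y_j\le c_{ij}$ for all $i,j$, and let $\eta>0$. By invariance under constants, there is $t^{ij}\in\Theta'$ with $t^{ij}_i=y_i$ and $t^{ij}_j\le y_j+\eta$. The vector $\max_i\min_jt^{ij}$ belongs to $\Theta'$ and lies between $y$ and $y+\eta$. Since $\Theta'$ is closed, $y\in\Theta'$. □

**Proof of Theorem 3.4.** (i) For $\eta>0$ and $f\in\Theta$, write $g=f-\theta$ and

$$\chi_\eta(f;x,y)=\min\{1,|g(x)|/\eta\}\,\big(2I\{(f(x)-y)g(x)>0\}-1\big).$$

By the extension formula (4), the values $\check\theta(X_i)$ solve a problem of the form in Lemma 4.2, with $s_i(t)=2I(Y_i\le t)-1$. Subtract the two sums in that lemma and average over $u\in(0,\eta)$. This shows that the sum of $\chi_\eta(\check\theta;\cdot)$ over the edited sample is nonpositive. Since $|\chi_\eta|\le1$, we get $P_n\chi_\eta(\check\theta)\le\varepsilon$.

The set $\Theta$ is compact and metrizable for pointwise convergence. The map $\chi_\eta(\cdot;x,y)$ is continuous at $f$ unless $y=f(x)$, which is a null event. Thus each $f$ has a neighbourhood on which the oscillation of $\chi_\eta$ has arbitrarily small expectation. Taking a finite cover and applying Birkhoff's theorem to the upper and lower envelopes gives

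$$\sup_{f\in\Theta}|(P_n-P)\chi_\eta(f)|\to0\quad\text{almost surely}.$$

Finally, $P\chi_\eta(f)=\int\min\{1,|g(x)|/\eta\}\,|s(P_x,f(x))|\,\mu(dx)$. Hence

$$J_P(f)-P\chi_\eta(f)\le\int\max_\pm|s(P_x,\theta(x)\pm\eta)|\,\mu(dx).$$

The right side does not depend on $f$ and tends to zero with $\eta$. This proves (i).

(ii) We combine a diagonal argument, as in [1, 19], with a covariate effect hidden at fine scales, in the spirit of Robins and Ritov [23].

Let $P^0$ be the law of an uncensored positive lifetime with survival function $S_0(t)=e^{-\lambda t}$. Let $P^1$ be the observed law for $S_1(t)=e^{-\lambda t^2}$ under independent standard exponential censoring. Both have quantile $1$. For their mixture $\bar P=(P^0+P^1)/2$, subtracting the censoring hazard from the total hazard gives

$$\Lambda_{\bar P}(1)=\lambda+\int_0^1\Big(\frac1{1+e^{-t}}-\frac1{S_0(t)/S_1(t)+e^{-t}}\Big)e^{-t}\,dt<\lambda.$$

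The hazard of $\bar P$ is positive on $(0,\infty)$ and at least $\lambda$ on $[1/2,\infty)$. Its quantile $\bar\theta$ therefore lies in $(1,2)$.

Let $(\xi_i)$ be independent fair bits and, given these, draw $(Y_i,\delta_i)$ independently from $P^{\xi_i}$. Form the binary expansion of $X_i$ from consecutive blocks. Block $j$ consists of an independent uniform word $U_{ij}\in\{0,1\}^{L_j}$, followed by the digit

$$\xi_i+g_{ij}(U_{ij})\pmod 2.$$

Here $(g_{ij})_{i\in\mathbb Z}$ is a stationary sequence of uniformly distributed functions from $\{0,1\}^{L_j}$ to $\{0,1\}$. At each step, the function is redrawn with probability $p_j>0$ and is otherwise retained. These sequences are independent of each other and of all the other variables.

The resulting process $Z$ is a causal function of independent, identically distributed innovations, and so it is ergodic. At each time, $X_i$ is uniform and independent of $(Y_i,\delta_i)$. The marginal law belongs to $\mathcal P$, with $\theta\equiv\bar\theta$.

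Let $Z^{j,g}$ be obtained by keeping blocks $1,\dots,j-1$, using a fixed function $g$ in block $j$, and making all later digits independent and fair. This is a process of the same causal type, and it depends only on $L_1,\dots,L_j$, $p_1,\dots,p_{j-1}$ and $g$. Its covariate is uniform and determines $\xi_i$. Thus every $P_x$ is $P^0$ or $P^1$, and its marginal law belongs to $\mathcal P$, with $\theta\equiv1$.

Suppose that an estimator $\tilde\theta_n(0)$ is consistent for all these processes. Start with $L_1=1$. At stage $j$ there are finitely many $g$, so we can choose $n_j>n_{j-1}$ such that

$$P\big(|\tilde\theta_{n_j}(0)-1|>1/j\big)<1/j\quad\text{under every }Z^{j,g}.$$

Then set $p_j=1/(jn_j)$, and choose $L_{j+1}$ with $n_j^22^{-L_{j+1}}\le2^{-j}$.

Consider the first $n_j$ observations of $Z$. The function in block $j$ is redrawn with probability at most $1/j$. The probability that a word repeats within some later block is at most

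$$\sum_{l>j}n_j^22^{-L_l}\le2^{1-j}.$$

Given words without such a repetition, the final digits of the later blocks are independent fair bits, independent of the responses and of the earlier blocks. The sample can therefore be coupled with a uniform mixture over $g$ of samples from $Z^{j,g}$, with failure probability at most $1/j+2^{1-j}$. It follows that $\tilde\theta_{n_j}(0)\to1$ in probability under $Z$. This contradicts consistency, since $\bar\theta>1$. □

## References

[1] T. M. Adams and A. B. Nobel, On density estimation from ergodic processes, Ann. Probab. 26 (1998), 794-804.

[2] H. Asi and J. C. Duchi, Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms, Adv. Neural Inf. Process. Syst. 33 (2020).

[3] M. Attouch, A. Laksaci and E. Ould Saïd, Robust regression for functional time series data, J. Japan Statist. Soc. 42 (2012), 125-143.

[4] N. Azzedine, A. Laksaci and E. Ould Saïd, On robust nonparametric regression estimation for a functional regressor, Statist. Probab. Lett. 78 (2008), 3216-3221.

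[5] R. Beran, Nonparametric regression with randomly censored survival data, Technical Report, University of California, Berkeley, 1981.

[6] Y. Chaib and B. Sellami, On robust nonparametric regression estimation for censored dependent data and functional regressor, Far East J. Theor. Stat. 53 (2017), 111-138.

[7] G. Collomb and W. Härdle, Strong uniform convergence rates in robust nonparametric time series analysis and prediction: kernel regression estimation from dependent observations, Stochastic Process. Appl. 23 (1986), 77-89.

[8] M. G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, Proc. Amer. Math. Soc. 78 (1980), 385-390.

[9] S. Dereich and M. A. Lifshits, Probabilities of randomly centered small balls and quantization in Banach spaces, Ann. Probab. 33 (2005), 1397-1421.

[10] D. L. Donoho and R. C. Liu, The "automatic" robustness of minimum distance functionals, Ann. Statist. 16 (1988), 552-586.

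[11] S. S. Du, Y. Wang, S. Balakrishnan, P. Ravikumar and A. Singh, Robust nonparametric regression under Huber's ε-contamination model, arXiv:1805.10406, 2018.

[12] L. Györfi and R. Weiss, Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces, J. Mach. Learn. Res. 22 (2021).

[13] X. He and D. G. Simpson, Lower bounds for contamination bias: globally minimax versus locally linear estimation, Ann. Statist. 21 (1993), 314-337.

[14] P. J. Huber, Robust estimation of a location parameter, Ann. Math. Statist. 35 (1964), 73-101.

[15] M. Lemdani and E. Ould Saïd, Nonparametric robust regression estimation for censored data, Statistical Papers 58 (2017), 505-525.

[16] Y. Li and M. Neykov, Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions, arXiv:2611.17744, 2026.

[17] R. A. Maronna and V. J. Yohai, Bias-robust estimates of regression based on projections, Ann. Statist. 21 (1993), 965-990.

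[18] R. D. Martin, V. J. Yohai and R. H. Zamar, Min-max bias robust regression, Ann. Statist. 17 (1989), 1608-1630.

[19] A. B. Nobel, Limits to classification and regression estimation from ergodic processes, Ann. Statist. 27 (1999), 262-273.

[20] D. Preiss, Gaussian measures and the density theorem, Comment. Math. Univ. Carolin. 22 (1981), 181-193.

[21] E. Rio, Théorie asymptotique des processus aléatoires faiblement dépendants, Springer, 2000.

[22] T. Robertson, F. T. Wright and R. L. Dykstra, Order Restricted Statistical Inference, Wiley, 1988.

[23] J. M. Robins and Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Stat. Med. 16 (1997), 285-319.

[24] M. Salibian-Barrera and V. J. Yohai, High breakdown point robust regression with censored data, Ann. Statist. 36 (2008), 118-146.

[25] A. Tsiatis, A nonidentifiability aspect of the problem of competing risks, Proc. Natl. Acad. Sci. USA 72 (1975), 20-22.

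[26] S. Yakowitz, L. Györfi, J. Kieffer and G. Morvai, Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences, J. Multivariate Anal. 71 (1999), 24-41.

[27] P. Zhao and Z. Wan, Robust nonparametric regression under poisoning attack, arXiv:2305.16771, 2023.
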